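# On the Complexity of Certifying the Performance of Static Solutions in Two-stage Adjustable Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas, Goyal and Lu showed that in two-stage robust packing problems with an uncertain constraint matrix, a static solution loses at most a factor $\rho(\mathcal U)$. This factor measures the non-convexity of a transformation $T(\mathcal U,h)$ of the down-monotone hull of the uncertainty set, at the worst right hand side $h$. We study how far their characterization can be made effective when $\mathcal U$ is a polytope given by linear inequalities. We show that deciding $\rho(\mathcal U)\le r$ is coNP-complete for $r=1$, and complete for the universal-existential theory of the reals, $\forall\exists\mathbb R$, for every fixed rational $r>1$. Deciding whether $T(\mathcal U,h)$ is convex for one given $h$ is also $\forall\exists\mathbb R$-complete. Rough estimates are hard as well. For every fixed $\epsilon\in(0,1/2]$, it is coNP-hard to distinguish $\rho(\mathcal U)=1$ from $\rho(\mathcal U)\ge n^{1-\epsilon}$ for $n\times n$ matrices, where $\rho(\mathcal U)\le n$ always holds. It is $\Pi_2^p$-hard to distinguish $\rho(\mathcal U)\le1+\epsilon$ from $\rho(\mathcal U)\ge1/\epsilon$. Thus, unless the polynomial hierarchy collapses, no polynomial-time algorithm approximates $\rho(\mathcal U)$ within a constant factor, even with an NP oracle.

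## 1 Introduction

In adjustable robust optimization, some decisions are postponed until the uncertain data have been observed. The resulting problems are usually intractable, so one often settles for a static solution, which fixes all decisions in advance. It is then important to know how much is lost. Ben-Tal et al. [4] show that, under a compactness assumption, nothing is lost in linear problems with constraint-wise uncertainty. Marandi and den Hertog [14] give nonlinear extensions, and Bertsimas and Goyal [5] bound the loss in terms of the symmetry of the uncertainty set.

For packing constraints with uncertain coefficients, Bertsimas, Goyal and Lu [6] give an exact geometric answer. The worst loss on an uncertainty set $\mathcal U$ is a measure of non-convexity $\rho(\mathcal U)$. They show that it equals one for constraint-wise sets and for sets whose row projections coincide, and they evaluate it for a family of diagonal sets. They give no method to evaluate it in general.

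Later work gives explicit bounds for particular classes, and hardness results for solving a given instance. Awasthi, Goyal and Lu [2] prove a polylogarithmic bound for column-wise and constraint-wise sets. For general sets they show, under quasi-polynomial reductions, that the adjustable problem with $m$ constraints is hard to approximate within $2^{\log^{1-\epsilon}m}$. El Housni and Goyal [8] prove lower bounds for piecewise static policies, and Wei and Zhang [20] study the gap of a given instance with fixed recourse. Poss et al. [15] locate many robust decision problems in the polynomial and real hierarchies. These results do not determine the complexity of $\rho(\mathcal U)$, which is a worst case over all objectives and right hand sides. To our knowledge, no lower bound for it has been published.

In this paper, we show that the guarantee is hard to evaluate, exactly or approximately, at the second level of these hierarchies.

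### 1.1 Our Models

The adjustable and static problems of [6] are
$$z_{\rm AR}=\max_{x\ge0}\Big(c^Tx+\min_{B\in\mathcal U}\max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big),$$
$$z_{\rm Rob}=\max_{x,y\ge0}\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U\},$$
where $c,d,h\ge0$. Throughout, $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is a nonempty polytope on which no column vanishes identically. As an input, it is a list of rational linear inequalities in the entries of $B$, without auxiliary variables. Like the diagonal examples of [6], it need not be full-dimensional.

Neither value changes if $\mathcal U$ is replaced by its down-monotone hull
$$\mathcal U^\downarrow=\{B'\mid 0\le B'\le B\text{ for some }B\in\mathcal U\}.$$
Following [6], we define the transformation on this hull. For $h>0$, let
$$T(\mathcal U,h)=\{B^T\mu\mid B\in\mathcal U^\downarrow,\ \mu\ge0,\ h^T\mu=1\},$$
$$\kappa(S)=\min\{r\ge1\mid \operatorname{conv}(S)\subseteq rS\},\qquad \rho(\mathcal U)=\sup_{h>0}\kappa(T(\mathcal U,h)).$$
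The main bound of [6] is $z_{\rm AR}\le\rho(\mathcal U)\,z_{\rm Rob}$.

We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\mathbf 1_S$ for the indicator of $S$. The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,\varphi(x,y)$ over the reals, with $\varphi$ quantifier-free. It contains $\Pi_2^p$ and is contained in PSPACE; see [17].

### 1.2 Our contributions

Table 1 lists the results.

| Question | Complexity | Theorem |
|---|---|---|
| Is $\rho(\mathcal U)=1$? | coNP-complete | 2 |
| $\rho(\mathcal U)=1$ or $\rho(\mathcal U)\ge n^{1-\epsilon}$, for $m=n$? | coNP-hard | 2 |
| $\rho(\mathcal U)\le1+\epsilon$ or $\rho(\mathcal U)\ge1/\epsilon$? | $\Pi_2^p$-hard | 3 |
| Is $\rho(\mathcal U)\le r$? | $\forall\exists\mathbb R$-complete | 4 |
| Is $T(\mathcal U,e)$ convex? | $\forall\exists\mathbb R$-complete | 5 |

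Table 1: The number $\epsilon\in(0,1/2]$ and the rational $r>1$ are arbitrary constants.

**Optimality of static solutions.** We give a constraint-wise set, cut by one budget constraint, whose measure of non-convexity is the independence number of an arbitrary graph. This limits every possible extension of the sufficient conditions in [6]. Unless NP = coNP, no system of short, efficiently checkable certificates can prove even $\rho(\mathcal U)<n^{1-\epsilon}$ for all $n\times n$ sets with $\rho(\mathcal U)=1$.

**Hardness of approximation.** With an NP oracle, the gap of any given one-stage instance can be approximated within $1+\epsilon$ in polynomial time (Section 2). We show that the same oracle gives no constant-factor approximation of $\rho(\mathcal U)$, unless the polynomial hierarchy collapses. In this sense, estimating the guarantee is harder than solving the one-stage adjustable problem.

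**Exact bounds and convexity.** Although the input is purely linear, testing a bound $r>1$ is as hard as deciding arbitrary $\forall\exists$ sentences over the reals. The same holds for testing the convexity of one set $T(\mathcal U,h)$. By comparison, convexity of a quartic polynomial is NP-hard to test [1], but needs only universal quantifiers. We also show that finding a worst-case matrix remains NP-hard when $T(\mathcal U,h)$ is promised to be convex.

The hard sets of Theorem 2 are themselves down-monotone. Those of Theorems 3–5 are not, and we do not claim these three theorems for inputs restricted to packing inequalities.

**Outline.** Section 2 restates $\rho(\mathcal U)$ as a covering condition. Section 3 treats $\rho(\mathcal U)=1$, Section 4 approximation, and Section 5 exact bounds. Section 6 considers a fixed right hand side.

## 2 One-stage models

In this section, we set up the tools used in the reductions. Let $z^I_{\rm AR}(h,d)$ and $z^I_{\rm Rob}(h,d)$ be the two optimal values when $A=0$ and $c=0$. Let $\mathcal U_i$ be the set of $i$-th rows of matrices in $\mathcal U^\downarrow$, and put
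$$V_{\rm AR}(d)=\{v\ge0\mid B^Tv\ge d\text{ for some }B\in\mathcal U\},\qquad V_{\rm Rob}(d)=\Big\{\mu\ge0\ \Big|\ d\in\sum_i\mu_i\,\mathcal U_i\Big\}.$$
By [6, Lemmas 3, 4 and 11], the functions $z^I_{\rm AR}(h,\cdot)$ and $z^I_{\rm Rob}(h,\cdot)$ are the gauges of the down-monotone sets $T(\mathcal U,h)$ and $\operatorname{conv}T(\mathcal U,h)$. The latter is the union of the sets $\sum_i\mu_i\mathcal U_i$ over $\mu\ge0$ with $h^T\mu=1$. Hence
$$z^I_{\rm AR}(h,d)=\min_{v\in V_{\rm AR}(d)}h^Tv,\qquad z^I_{\rm Rob}(h,d)=\min_{\mu\in V_{\rm Rob}(d)}h^T\mu,$$
$$\rho(\mathcal U)=\sup_{h>0,\ d\ge0,\ d\ne0}\ \frac{z^I_{\rm AR}(h,d)}{z^I_{\rm Rob}(h,d)}.\tag{2.1}$$
Both minima are attained, since the sets are closed and nonempty and $h>0$.

The static value is given by a linear program. If $z^I_{\rm AR}(h,d)\le\lambda$, round each $h_iv_i$ up to a multiple of $\epsilon\lambda/m$. This gives a short certificate of $z^I_{\rm AR}(h,d)\le(1+\epsilon)\lambda$ that linear programming can check. So an NP oracle suffices to approximate any single ratio in (2.1).

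A *request* consists of $h>0$, $\mu\ge0$ and rows $b_i\in\mathcal U_i$. An *$r$-response* to it is a pair $v\ge0$, $B\in\mathcal U$ with
$$B^Tv\ge\sum_i\mu_ib_i,\qquad h^Tv\le r\,h^T\mu .$$
The next lemma restates (2.1).

**Lemma 1** *We have $\rho(\mathcal U)\le r$ if and only if every request has an $r$-response.*

For example, $\rho(\mathcal U)\le m$. For each $i$, take a matrix of $\mathcal U$ whose $i$-th row dominates $b_i$. Average these matrices and let $v=m\mu$.

The following lemma removes auxiliary variables.

**Lemma 2** *Let $r>1$ be rational. Let $\mathcal U=\{B(w)\mid w\in W\}$, where $B(\cdot)$ is a rational affine map and $W\subseteq[-1,1]^s$ is given by rational linear inequalities. In polynomial time we can construct a polytope $\mathcal U'$, described without auxiliary variables, such that $\rho(\mathcal U)\le\rho(\mathcal U')\le\max\{\rho(\mathcal U),r\}$.*

*Proof* Extend $B(w)$ block-diagonally by one row and $s$ columns, with new entries $1+(r-1)(1+w_j)/2\in[1,r]$. These entries determine $w$, so $w$ can be eliminated by substitution. Objectives that vanish on the new columns give the first inequality. For the second, respond on the old rows as for $\mathcal U$, and multiply the requested weight of the new row by $r$. This covers the new columns for every $w$. ∎

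## 3 Optimality of static solutions

In this section, we compute $\rho$ exactly for a family of sets indexed by graphs. For a graph $G$ on $[n]$ and a number $\Gamma\ge1$, let
$$\mathcal U_{G,\Gamma}=\Big\{B\in\mathbb R_+^{n\times n}\ \Big|\ Be\le e,\ \ \sum_iB_{ii}\le\Gamma,\ \ B_{ij}=0\text{ if }i\ne j\text{ and }ij\notin E(G)\Big\}.$$
For $\Gamma=1$, the edgeless graph gives the diagonal example of [6], with $\rho=n$. The complete graph gives a set with equal row projections, with $\rho=1$. Let $\alpha(G)$ be the independence number.

**Theorem 1** *$\rho(\mathcal U_{G,\Gamma})=\max\{1,\alpha(G)/\Gamma\}$.*

*Proof* Write $\alpha=\alpha(G)$ and $r=\max\{1,\alpha/\Gamma\}$. Fix $\mu\ge0$ and let $K=\{B^T\mu\mid B\in\mathcal U_{G,\Gamma}\}$. We show that $\sum_i\mu_i\mathcal U_i\subseteq rK$, so that $v=r\mu$ gives an $r$-response. Since $K$ is compact, convex and down-monotone, it suffices to compare support functions at each $y\ge0$.

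The support function of $\sum_i\mu_i\mathcal U_i$ at $y$ is $\sum_i\mu_i\bar y_i$, where $\bar y_i$ is the maximum of $y$ over $i$ and its neighbors. Let
$$I=\{i\mid y_i>y_j\text{ for every neighbor }j\text{ of }i\}.$$
This set is independent. Every $i\notin I$ has a neighbor $j(i)$ with $y_{j(i)}=\bar y_i$. Let row $i$ of $B$ be $e_i/r$ for $i\in I$, and $e_{j(i)}$ otherwise. The trace of $B$ is at most $\alpha/r\le\Gamma$, so $B\in\mathcal U_{G,\Gamma}$. Moreover $r\mu^TBy\ge\sum_i\mu_i\bar y_i$. Hence $\rho\le r$.

Conversely, let $I$ be a maximum independent set and let $d=\mathbf 1_I$. Put $h_i=1$ on $I$, and $h_i=M$ elsewhere, with $M$ large. Then $z^I_{\rm Rob}(h,d)\le\alpha$. Suppose that $B^Tv\ge d$ and $h^Tv\le\alpha^2/\Gamma$. The rows outside $I$ have total weight at most $\tau=\alpha^2/(\Gamma M)$, so $v_iB_{ii}\ge1-\tau$ for $i\in I$. By the Cauchy–Schwarz inequality,
$$h^Tv\ge(1-\tau)\sum_{i\in I}\frac1{B_{ii}}\ge(1-\tau)\frac{\alpha^2}{\Gamma}.$$
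Thus $z^I_{\rm AR}(h,d)\ge(1-\tau)\alpha^2/\Gamma$. Letting $M\to\infty$ gives $\rho\ge\alpha/\Gamma$. ∎

**Theorem 2** *Deciding whether $\rho(\mathcal U)=1$ is coNP-complete. For every fixed $\epsilon\in(0,1)$, it is coNP-hard to distinguish $\rho(\mathcal U)=1$ from $\rho(\mathcal U)\ge n^{1-\epsilon}$, even among the sets $\mathcal U_{G,\Gamma}$.*

*Proof* For every small fixed $\delta>0$, it is NP-hard to distinguish $\alpha(G)\ge n^{1-\delta}$ from $\alpha(G)\le n^\delta$ [10, 21]. Take a rational $\delta\le\epsilon/3$ and apply Theorem 1 with $\Gamma=\lceil n^\delta\rceil$. Membership in coNP is proved in Appendix A. ∎

## 4 Hardness of approximation

In this section, we show that constant-factor approximation is hard one level higher.

**Theorem 3** *For every fixed $\epsilon\in(0,1/2]$, it is $\Pi_2^p$-hard to distinguish $\rho(\mathcal U)\le1+\epsilon$ from $\rho(\mathcal U)\ge1/\epsilon$.*

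A request can make any rows expensive, including the rows that encode a solution of the source problem. We therefore need a source problem whose solutions can be written using any prescribed small fraction of the available symbols.

**Lemma 3** *For every rational $\delta\in(0,1)$ there is a positive integer $q$, with $\delta q$ integral, for which the following holds. The input is a graph $G$ and a nonempty polytope $P\subseteq[0,1]^{V(G)\times[q]}$, described with auxiliary variables in $[0,1]$. It is $\Pi_2^p$-hard to distinguish between these cases.*

- *Yes: for every independent set $I$ and all sets $S_g\subseteq[q]$ of size $\delta q$, $g\in I$, there is $x\in P$ with $\max_{a\in S_g}x_{g,a}=1$ for all $g\in I$.*
- *No: there is a nonempty independent set $I$ with $\sum_{g\in I}\max_ax_{g,a}\le\delta|I|$ for all $x\in P$.*

The proof is in Appendix B. To lose only $1+\epsilon$ in the Yes case, we use $P$ at every level of a tree. A response moves each part of a request up by at most one level.

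### 4.1 The uncertainty set

By decreasing $\epsilon$, we may assume that it is rational. Let $\beta=1/(1+\epsilon)$, choose an integer $t$ with $\beta^t\le\epsilon/4$, and apply Lemma 3 with $\delta=\epsilon/(16t)$.

For each vertex $g$ of $G$, take a copy of the complete $q$-ary tree of height $t$. The leaves of this forest index both the rows and the columns. Let $\ell(\nu)$ be the height of a node $\nu$. A leaf has height zero and counts as its own ancestor. We introduce three kinds of variables.

1. For each internal position $\omega$ of the $q$-ary tree, there is a point $x^\omega\in P$. If $\nu$ is the $a$-th child of the node at position $\omega$ in tree $g$, we write $x_\nu=x^\omega_{g,a}$.
2. For each non-root node $\nu$, there is $\theta_\nu\in[0,1]$. Over the children of any node, these sum to at most $\delta q$.
3. For each leaf $i$ and each ancestor $\nu$ of $i$, there is a vector $\phi_{i\nu}\ge0$ supported on the leaves below $\nu$.

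Write $|\phi|=e^T\phi$. For each leaf $i$ we require
$$\sum_\nu|\phi_{i\nu}|\le1,\qquad|\phi_{ii}|\le\theta_i,\qquad|\phi_{i\nu}|\le\theta_\nu+x_{\nu'}.\tag{4.1}$$
The last constraint applies to every internal non-root ancestor $\nu$, and $\nu'$ is the child of $\nu$ on the path to $i$.

Let $N(g)$ be the set of leaves in the trees of the neighbors of $g$. For a leaf $i$ of tree $g$, row $i$ of $B$ is
$$\sum_\nu\beta^{\ell(\nu)}\phi_{i\nu}+\frac1\epsilon\mathbf 1_{N(g)}.\tag{4.2}$$
Let $\mathcal U$ be the set of all these matrices. Its description has polynomial size, since $q$ and $t$ are constants. By Lemma 2 with $r=1+\epsilon$, it suffices to prove the gap for $\mathcal U$.

### 4.2 Proof of Theorem 3

**The Yes case.** Consider a request. Each $b_i$ is dominated by a vector of the form (4.2). By increasing $\phi_{ii}$, we may assume that $\sum_\nu|\phi_{i\nu}|=1$; the other constraints on the requested rows will not be used.

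Let $m_g$ be the total $\mu$-weight of tree $g$. Choose an independent set $I$ greedily, in decreasing order of $m_g$. Then every $g\notin I$ has a neighbor $g'$ with $m_{g'}\ge m_g$. In trees outside $I$, the response uses $v_i=(1+\epsilon)\mu_i$ and sets its $\theta$ and $\phi$ variables to zero.

For a node $\nu$ in a tree of $I$, put
$$\psi_\nu=\sum_{i\text{ below }\nu}\mu_i\phi_{i\nu},\qquad c(\nu)=\min_{i\text{ below }\nu}h_i .$$
Among the children of each internal node, call the $\delta q$ with the smallest $c$ *cheap*, breaking ties arbitrarily. Set $\theta=1$ on cheap nodes and $\theta=0$ elsewhere. By the Yes property, we can choose the points $x^\omega$ so that every internal node in a tree of $I$ has a cheap child $\nu^*$ with $x_{\nu^*}=1$.

We assign each $\psi_\nu$ to a leaf $i(\nu)$ and an ancestor $\sigma(\nu)$ of that leaf.

- If $\nu$ is cheap or a root, then $\sigma(\nu)=\nu$, and $i(\nu)$ minimizes $h$ below $\nu$.
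- Otherwise $\sigma(\nu)$ is the parent of $\nu$, and $i(\nu)$ minimizes $h$ below the selected sibling $\nu^*$.

In both cases $h_{i(\nu)}\le c(\nu)$ and $\ell(\sigma(\nu))\le\ell(\nu)+1$. Also, (4.1) allows mass one at the pair $(i(\nu),\sigma(\nu))$. Define
$$v_i=(1+\epsilon)\sum_{\nu:\,i(\nu)=i}|\psi_\nu|,\qquad \phi'_{i\sigma}=\frac{1+\epsilon}{v_i}\sum_{\nu:\,i(\nu)=i,\ \sigma(\nu)=\sigma}\psi_\nu,$$
with $\phi'_{i\sigma}=0$ if $v_i=0$. The vectors $\phi'$ satisfy (4.1), and they define the matrix of the response. Within each tree of $I$,
$$\sum_iv_i\sum_\sigma\beta^{\ell(\sigma)}\phi'_{i\sigma}=(1+\epsilon)\sum_\nu\beta^{\ell(\sigma(\nu))}\psi_\nu\ge\sum_\nu\beta^{\ell(\nu)}\psi_\nu.\tag{4.3}$$
The cost within the same tree satisfies
$$\sum_ih_iv_i\le(1+\epsilon)\sum_\nu c(\nu)|\psi_\nu|\le(1+\epsilon)\sum_ih_i\mu_i .$$
Hence $h^Tv\le(1+\epsilon)h^T\mu$.

It remains to check that every column is covered. Each tree $g$ has total $v$-weight exactly $(1+\epsilon)m_g$. So on each column of tree $g$, the second term of (4.2) supplies its requested amount plus a surplus of $\sum_{g'\sim g}m_{g'}$. If $g\in I$, the request from the first term is covered by (4.3). If $g\notin I$, that request is at most $m_g$, and the surplus covers it. By Lemma 1, $\rho(\mathcal U)\le1+\epsilon$.

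**The No case.** Let $J$ be the set of leaves in the trees of the given independent set $I$. Take $d=\mathbf 1_J$. Put $h_i=1$ on $J$ and $h_i=2n/\epsilon^2$ elsewhere. Since $e_i\in\mathcal U_i$, we have $z^I_{\rm Rob}(h,d)\le|J|$.

Fix $B\in\mathcal U$ together with its variables. For a non-root node $\nu$, let
$$a_\nu=\theta_\nu+\max\{x_{\nu'}\mid\nu'\text{ is a child of }\nu\},$$
where the maximum is zero at a leaf. At each height $0,\dots,t-1$, the average of $a_\nu$ over the trees of $I$ is at most $2\delta$. Let $J'$ consist of the leaves in $J$ for which the sum of $a_\nu$ over the non-root ancestors is at most $4\delta t=\epsilon/4$. By Markov's inequality, $|J'|\ge|J|/2$.

Consider a row $i\in J$. The second term of (4.2) vanishes on $J$, because $I$ is independent. The non-root ancestors of $i$ that have a leaf of $J'$ below them form a chain, so they are all ancestors of a single leaf of $J'$. By (4.1),
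$$\sum_{j\in J'}B_{ij}\le\frac\epsilon4+\beta^t\le\frac\epsilon2h_i .$$
For $i\notin J$, the same sum is at most $n/\epsilon=\epsilon h_i/2$. Summing $B^Tv\ge d$ over $J'$ therefore gives $|J|/2\le\epsilon\,h^Tv/2$. Thus $z^I_{\rm AR}(h,d)\ge|J|/\epsilon$, and $\rho(\mathcal U)\ge1/\epsilon$. ∎

## 5 Exact approximation bounds

In this section, we determine the complexity of verifying a bound larger than one.

**Theorem 4** *For every fixed rational $r>1$, deciding whether $\rho(\mathcal U)\le r$ is $\forall\exists\mathbb R$-complete.*

We use a theorem of Schaefer and Štefankovič [17, Corollary 1.3]. Deciding $\forall\exists$ sentences remains $\forall\exists\mathbb R$-complete when all variables range over $[-1,1]$ and the formula is built from non-strict inequalities by conjunction and disjunction.

Such a formula reduces to one equation in the usual way. An inequality becomes an equation with a squared slack, a disjunction becomes a product, and a conjunction becomes a mean of squares. Name every intermediate value by an existential variable scaled into $[-1,1]$, and sum the squares of the resulting quadratic equations. It is therefore $\forall\exists\mathbb R$-hard to decide
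$$\forall x\in[-1,1]^k\ \ \exists y\in[-1,1]^l:\quad f(x,y)=0,\tag{5.1}$$
where $f$ has rational coefficients and degree at most four. In this section we assume $k\ge1$.

### 5.1 A bilinear system

Since $h$ is arbitrary, we will build a family of responses whose weights average to $r\mu$. One of them is then cheap enough. For this purpose we encode every existential variable in two ways.

Let $C(s)=4s^3-3s$. This polynomial maps $[-1,1]$ into itself, and it maps each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Put
$$F(u,x,y)=f(x,y)^2+\sum_{j=1}^k\big(x_j(1+u_j^2)-2u_j\big)^2 .$$
The map $s\mapsto2s/(1+s^2)$ sends both $\mathbb R$ and $[-1,1]$ onto $[-1,1]$. So if (5.1) is true, then $F(u,\cdot)$ has a zero in $[-1,1]^{k+l}$ for every $u\in\mathbb R^k$. If (5.1) is false, there is $u^*\in[-1,1]^k$ for which it has none.

Let $L=2k+l$. For $\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^{k+l}$, define
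$$g(\xi)=F\big(4k\xi',C(\xi'')\big)=\sum_{|\gamma|\le24}g_\gamma\xi^\gamma,$$
where $C$ acts coordinatewise and $\gamma$ is a multi-index.

Let $\Delta$ be the probability simplex in $\mathbb R^{L+1}$, and put $\xi_j(v)=4Lv_j-2$ for $j\le L$. This is an injective affine map on $\Delta$, and its image contains $[-1,1]^L$. As in the reformulation-linearization technique [19], we introduce one variable for each monomial:
$$W=\{(w_\gamma)_{|\gamma|\le24}\ \mid\ |w_\gamma|\le w_0\le1\text{ for all }\gamma\}.$$
For $v,p\in\Delta$ and $w\in W$, consider the system
$$\begin{aligned}&\xi'(v)=\xi'(p),&&w_{\gamma+e_j}=\xi_j(v)\,w_\gamma\quad(|\gamma|<24,\ j\le L),\\&\textstyle\sum_\gamma g_\gamma w_\gamma=0,&&\xi(v)^T\xi(p)+Lw_0\ge\tfrac14 .\end{aligned}\tag{5.2}$$
Split each equation into two inequalities and write the system as $\Phi(v;p,w)\ge0$. The map $\Phi$ is affine in $v$ for fixed $(p,w)$, and affine in $(p,w)$ for fixed $v$. Let
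$$S(p)=\{v\in\Delta\mid\Phi(v;p,w)\ge0\text{ for some }w\in W\}.$$

**Lemma 4** *If (5.1) is true, then $p\in\operatorname{conv}S(p)$ for every $p\in\Delta$. If (5.1) is false, then $S(p^*)=\emptyset$ for some $p^*\in\Delta$.*

*Proof* Suppose that (5.1) is true, and let $\pi=\xi(p)$. If $\|\pi\|_2^2\ge1/4$, then $v=p$ and $w=0$ solve (5.2).

Otherwise $\pi\in[-\frac12,\frac12]^L$. Choose a zero $\zeta\in[-1,1]^{k+l}$ of $F(4k\pi',\cdot)$. Choose $a_j\in[-1,-\frac12]$ and $b_j\in[\frac12,1]$ with $C(a_j)=C(b_j)=\zeta_j$. Consider all points $\xi=(\pi',\xi'')$ with $\xi''_j\in\{a_j,b_j\}$. They lie in $[-1,1]^L$, they satisfy $g(\xi)=0$, and their convex hull contains $\pi$. Each solves (5.2) with $w_\gamma=\xi^\gamma$, since $\xi^T\pi+L\ge L/2$. Hence $p\in\operatorname{conv}S(p)$.

Suppose that (5.1) is false, and define $p^*$ by $\xi(p^*)=(u^*/(4k),0)$. Any solution of (5.2) with $p=p^*$ has
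$$\xi(v)^T\xi(p^*)=\|u^*\|_2^2/(16k^2)<1/4,$$
so $w_0>0$. The recursion gives $w_\gamma=w_0\,\xi(v)^\gamma$. Therefore $\xi(v)\in[-1,1]^L$ and $g(\xi(v))=0$. This contradicts the choice of $u^*$. ∎

### 5.2 Proof of Theorem 4

Membership follows from Lemma 1. For hardness, fix an integer $K>r$. Choose a rational $\eta>0$ of polynomial encoding length such that both $\eta$ and $\eta\|\Phi\|_\infty$ are at most $\min\{1,r-1\}$ on $\Delta\times\Delta\times W$.

Our matrices have $L+1$ main rows, $K-1$ extra rows, and three blocks of columns. For $p\in\Delta$ and $w\in W$, let $B(p,w)$ have
$$\text{main row }i:\ \big(e+\eta p,\ e+\eta\Phi(e_i;p,w),\ 0\big),\qquad\text{extra row }j:\ (0,0,e_j).$$
Let $E_i$ have main row $i$ equal to $r(e+\eta e_i,e,0)$, and all other rows zero. Let $E'_j$ have extra row $j$ equal to $r(0,0,e_j)$, and all other rows zero. By the choice of $\eta$, the matrix $B(p,w)$ is nonnegative, and each of its rows is dominated by the nonzero row of the corresponding $E_i$ or $E'_j$.

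Let $\mathcal U$ be the convex hull of all these matrices. Since $B(\cdot,\cdot)$ is affine, the elements of $\mathcal U$ are the convex combinations
$$B=\lambda_0B(p,w)+\sum_{i=1}^{L+1}\lambda_iE_i+\sum_{j=1}^{K-1}\lambda'_jE'_j.\tag{5.3}$$
This expression is linear in $(\lambda,\lambda',\lambda_0p,\lambda_0w)$, which ranges over an explicit polytope, as in [3]. By Lemma 2, it suffices to show that $\rho(\mathcal U)\le r$ if and only if (5.1) is true.

Suppose that (5.1) is true, and consider a request. Write its weights as $\sigma p$ on the main rows, with $\sigma\ge0$ and $p\in\Delta$, and as $\mu'$ on the extra rows. Then
$$\sum_i\mu_ib_i\le r\big(\sigma(e+\eta p),\ \sigma e,\ \mu'\big).$$
By Lemma 4, some $v\in S(p)$ has $h$-cost at most that of $p$. Let $w$ be a corresponding point of $W$. The matrix $B(p,w)$, with weights $r(\sigma v,\mu')$, supplies
$$r\big(\sigma(e+\eta p),\ \sigma(e+\eta\Phi(v;p,w)),\ \mu'\big).$$
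This is an $r$-response, so $\rho(\mathcal U)\le r$.

Suppose that (5.1) is false. Let $h=e$ and $d=(e+\eta p^*,e,e)$. The weights $(p^*,e)/r$ show that $z^I_{\rm Rob}(e,d)\le K/r$. It suffices to prove $z^I_{\rm AR}(e,d)>K$.

Assume instead that a matrix (5.3) covers $d$ with total weight at most $K$. Let $V_0$ be the total weight of the main rows, and let $V_j$ be the weight of extra row $j$. Put
$$s_0=\lambda_0+r\sum_{i\ge1}\lambda_i,\qquad s_j=\lambda_0+r\lambda'_j\quad(1\le j<K).$$
Summing the first block of columns gives $V_0s_0\ge1$, and the third block gives $V_js_j\ge1$. Also $\sum_{j=0}^{K-1}s_j=K\lambda_0+r(1-\lambda_0)\le K$. Hence
$$K\ge\sum_jV_j\ge\sum_j\frac1{s_j}\ge\frac{K^2}{\sum_js_j}\ge K .$$
Equality holds throughout. Since $r<K$, this forces $\lambda_0=1$ and $V_0=1$, so the main weights form a point $v\in\Delta$. The first block now gives $p\ge p^*$, and hence $p=p^*$. The second block gives $\Phi(v;p^*,w)\ge0$. This contradicts $S(p^*)=\emptyset$. ∎

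## 6 Convexity for a fixed right hand side

By Theorem 2, convexity of $T(\mathcal U,h)$ for all $h$ is a coNP property. In this section, we show that convexity for a single $h$ is complete for the second level of the real hierarchy.

**Theorem 5** *Deciding whether $T(\mathcal U,e)$ is convex is $\forall\exists\mathbb R$-complete.*

We turn (5.1) into the question of whether certain bilinear and linear images cover a box. Bürgisser and Cucker [7] prove a related completeness result for the surjectivity of rational maps.

*Proof* A compact set is convex if and only if it contains the midpoint of any two of its points. For $T(\mathcal U,e)$ this is a $\forall\exists$ sentence, which proves membership.

For hardness, let $L=k+l$, and define $\Delta$ and $\xi(v)$ as in Section 5.1. Let $W_1$ be the set of vectors $(w_\gamma)_{|\gamma|\le4}$ with $w_0=1$ and $|w_\gamma|\le1$. Let $R(v,w)\in\mathbb R^N$ list the quantities
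$$\eta\big(w_{\gamma+e_j}-\xi_j(v)w_\gamma\big)\quad(|\gamma|<4,\ j\le L),\qquad\eta\sum_\gamma f_\gamma w_\gamma .$$
Here $\eta\in(0,1]$ is a rational of polynomial encoding length, chosen so that $\|R\|_\infty\le1$ on $\Delta\times W_1$. Put $x(w)=(w_{e_1},\dots,w_{e_k})$. For $x\in[-1,1]^k$, the polynomial $f(x,\cdot)$ has a zero in $[-1,1]^l$ exactly when $R(v,w)=0$ for some $(v,w)$ with $x(w)=x$.

**Covering a box.** Let $Q=[-1,1]^k\times[0,1]\times[-2,2]^N$, with points $(x,t,z)$. Define
$$Q_0=\{(x(w),\,t,\,R(v,w)+s)\mid v\in\Delta,\ w\in W_1,\ \|s\|_\infty\le t\le1\}.$$
Let $Q_1,\dots,Q_{2N}$ be the polytopes $\{(x,t,z)\in Q\mid\pm z_j\ge t\}$, and let $Z=\bigcup_{b=0}^{2N}Q_b\subseteq Q$. The set $Z$ contains every vertex of $Q$. Thus $Z$ is convex if and only if $Z=Q$.

Suppose that (5.1) is true. A point of $Q$ outside $Q_1,\dots,Q_{2N}$ has $\|z\|_\infty<t$, so it lies in $Q_0$ with $R=0$ and $s=z$. Hence $Z=Q$.

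Suppose that (5.1) fails at $x^*$. By compactness,
$$\tau=\min\{\|R(v,w)\|_\infty\mid v\in\Delta,\ w\in W_1,\ x(w)=x^*\}$$
lies in $(0,1]$. Then $(x^*,\tau/2,0)\in Q\setminus Z$.

**The uncertainty set.** Let $\iota(u)=(2e+u,2e-u)$. This affine map is injective and nonnegative on $Q$, and its coordinate sum is a constant $D$. Choose a probability vector $(\lambda_0,\dots,\lambda_{2N})$, a triple $(w,s,t)$ as above, and points $u_b\in Q_b$ for $b\ge1$. Form the matrix with rows
$$\lambda_0\,\iota\big(x(w),t,R(e_i,w)+s\big)\quad(1\le i\le L+1),\qquad\lambda_b\,\iota(u_b)\quad(1\le b\le2N).$$
It is linear in the parameters $\lambda$, $\lambda_0(w,s,t)$ and $\lambda_bu_b$, which range over an explicit polytope. For each scalar parameter $\omega\in[-2,2]$, append a row $(1+\omega/4)e$. These rows determine the parameters, so the resulting set $\mathcal U$ has a description without auxiliary variables.

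The appended rows are strictly below $\iota(0)$. Hence all rows lie in $\iota(Q)^\downarrow$, and $T(\mathcal U,e)\subseteq\iota(Q)^\downarrow$. A convex combination of rows has coordinate sum $D$ only if all the rows used come from one group $b$ with $\lambda_b=1$. Since $R$ is affine in $v$, it follows that
$$T(\mathcal U,e)\cap\{d\mid e^Td=D\}=\iota(Z).\tag{6.1}$$
If $Z=Q$, down-monotonicity gives $T(\mathcal U,e)=\iota(Q)^\downarrow$, which is convex. Otherwise the section (6.1) is not convex. ∎

### 6.1 Min-max interpretation

In [6], convexity of $T(\mathcal U,h)$ is interpreted as a min-max theorem. Its value and its maximizing solution can be found by linear programming. We show that the minimizing matrix is hard to find.

**Corollary 1** *Unless P = NP, no polynomial-time algorithm, given $\mathcal U$ and a rational $d\ge0$, returns a matrix $B\in\mathcal U$ attaining $z^I_{\rm AR}(e,d)$ whenever $T(\mathcal U,e)$ is convex.*

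*Proof* Take a 3-CNF formula with three distinct variables in each clause. To each clause associate the product of three factors $1\pm y_j$ that vanishes at the $\pm1$ assignments satisfying it. Let $f$ be the sum of these products. If the formula is satisfiable, $f$ has a zero in the cube. Otherwise $f\ge8$ on the whole cube, by multilinearity.

Apply the preceding construction with $k=0$. Put $\tau=1/(1+6\sum_\gamma|f_\gamma|)$ and $d=\iota(\eta\tau,0)$. If the formula is satisfiable, then $T(\mathcal U,e)$ is convex and contains $d$. The algorithm must then return $B\in\mathcal U$ with
$$\max\{d^Ty\mid By\le e,\ y\ge0\}\le1 .$$
We can check this condition in polynomial time.

Conversely, any matrix passing this check gives $d\in T(\mathcal U,e)$. By (6.1), $\|R(v,w)\|_\infty\le\eta\tau$ for some $(v,w)$. Let $y_j=w_{e_j}\in[-1,1]$. Then $|y_j-\xi_j(v)|\le\tau$, so $|w_{\gamma+e_j}-y_jw_\gamma|\le2\tau$. By induction, $|w_\gamma-y^\gamma|\le6\tau$ for $|\gamma|\le3$. Therefore $f(y)\le\tau+6\tau\sum_\gamma|f_\gamma|=1$, and the formula is satisfiable. Running the algorithm up to its time bound and checking its output thus decides satisfiability. ∎

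## 7 Conclusion

The measure of non-convexity of [6] describes the worst-case performance of static solutions exactly. We have shown that, under standard complexity assumptions, it has no efficiently computable substitute on general polytopes. Polynomial-time estimates cannot do much better than the trivial bound, and an NP oracle does not give a constant factor. Verifying an exact bound larger than one is as hard as the $\forall\exists$ theory of the reals. Efficient and accurate estimates must therefore exploit special structure, as the bounds of [2] do. We leave open whether Theorems 3–5 hold when the input is restricted to packing inequalities.

## A Membership in coNP

The set $\{(d,\mu)\mid\mu\in V_{\rm Rob}(d)\}$ is a polyhedral cone, and it is the projection of a polyhedron with a description of polynomial size. Each $V_{\rm Rob}(d)$ is closed upwards and contains $V_{\rm AR}(d)$. Call $(d,\mu)$ a *witness* if $\mu$ is a vertex of $V_{\rm Rob}(d)$ and $\mu\notin V_{\rm AR}(d)$.

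A vertex of $V_{\rm Rob}(d)$ is the unique minimizer of some $h>0$. So a witness gives $\rho(\mathcal U)>1$. Conversely, suppose that $z^I_{\rm AR}(h,d)>z^I_{\rm Rob}(h,d)$. Both sides are finite and concave in $h>0$, and hence continuous. After a small perturbation of $h$, the static minimizer $\mu$ is unique, and $(d,\mu)$ is a witness.

We now construct a witness of polynomial encoding length. Let $F$ be the smallest face of $\sum_i\mu_i\mathcal U_i$ that contains $d$. The convex set $K=\{B^T\mu\mid B\in\mathcal U^\downarrow\}$ misses $d$, so it misses some vertex $d'$ of $F$. Since $d$ is in the relative interior of $F$, we can write $d=\lambda d'+(1-\lambda)d''$ with $\lambda\in(0,1]$ and $d''\in F$. If $\mu\pm u\in V_{\rm Rob}(d')$, then $\mu\pm\lambda u\in V_{\rm Rob}(d)$, and so $u=0$. Thus $(d',\mu)$ is a witness.

Let $S$ be the support of $\mu$, and let $y$ expose the vertex $d'$ of $\sum_i\mu_i\mathcal U_i$. For $i\in S$, the vector $y$ has a unique maximizer $b_i$ over $\mathcal U_i$, and $d'=\sum_{i\in S}\mu_ib_i$. Put $d^*=\sum_{i\in S}b_i$ and $\lambda^*=\min_{i\in S}\mu_i$. Then
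$$(d',\mu)=\lambda^*(d^*,\mathbf 1_S)+\sum_{i\in S}(\mu_i-\lambda^*)(b_i,e_i).$$
If $\mathbf 1_S\pm u\in V_{\rm Rob}(d^*)$, this identity gives $\mu\pm\lambda^*u\in V_{\rm Rob}(d')$, so $u=0$. Hence $\mathbf 1_S$ is a vertex of $V_{\rm Rob}(d^*)$.

If $\mathbf 1_S\in V_{\rm AR}(d^*)$, then $d^*=B^T\mathbf 1_S$ for some $B\in\mathcal U^\downarrow$. Taking the inner product with $y$ forces row $i$ of $B$ to equal $b_i$ for every $i\in S$. This gives $d'\in K$, a contradiction. So $(d^*,\mathbf 1_S)$ is a witness.

The vertices $b_i$ and the facets of $V_{\rm Rob}(d^*)$ have polynomial encoding length [18, Chapter 10]. So does some $h>0$ for which $\mathbf 1_S$ is the unique minimizer. Given $(d^*,S,h)$, linear programming verifies both this uniqueness and $\mathbf 1_S\notin V_{\rm AR}(d^*)$. Hence deciding $\rho(\mathcal U)>1$ is in NP. ∎

## B Proof of Lemma 3

We use two published results.

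- **Gap theorem** [12, 11]. There is $\delta_0>0$ such that, for 3-CNF formulas in variables $(X,Y)$, it is $\Pi_2^p$-hard to distinguish two cases. In the Yes case, every assignment to $X$ extends to a satisfying assignment. In the No case, there is an assignment $\chi^*$ to $X$ all of whose extensions violate at least a $\delta_0$ fraction of the clauses.
- **Parallel repetition** [16]. If a two-player game has value at most $1-\delta_1$, its $p$-fold repetition has value at most $c^p$. Here $c<1$ depends only on $\delta_1>0$ and the numbers of answers.

Label cover was used to build hard uncertainty sets in [2]. Our graph is a conflict graph in the style of [9], and our codes are hitting sets for combinatorial rectangles in the sense of [13].

**Games and tests.** For an assignment $\chi$ to $X$, consider the following game. The referee picks a uniformly random clause and a uniformly random position in it. The first player receives the clause and assigns its variables. The second receives the variable at that position and assigns it. They win if the first answer satisfies the clause, agrees with $\chi$, and agrees with the second answer.

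In the Yes case the value is one for every $\chi$. In the No case the value for $\chi^*$ is at most $1-\delta_0/3$. Fix a constant $p$ such that $p$ repetitions reduce this to at most $\delta^2/2$. Let $\Lambda$ be the set of answer pairs of the repeated game. Its size is constant.

A *test* $\tau$ consists of an outcome of the referee's $p$ choices, together with an assignment to the $X$-variables in the chosen clauses. There are polynomially many tests. Each determines two questions $u_\tau,u'_\tau$ and a set $\Lambda_\tau\subseteq\Lambda$ of winning answer pairs. Two tests *conflict* if they give different values to some $X$-variable.

**Codes.** Let $k=\lceil4/\delta^2\rceil$. We claim that for large $q$ with $\delta q$ integral, there are sets $\mathcal C_\lambda\subseteq[q]^k$, $\lambda\in\Lambda$, with two properties.

1. Each $\mathcal C_\lambda$ meets every product $S_1\times\dots\times S_k$ of sets of size $\delta q$.
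2. Words from different sets agree in at most two positions.

Draw $M=\lceil\delta^{-k}\rceil kq$ independent uniform words for each $\lambda$. The first property fails with probability at most $|\Lambda|\,2^{kq}\exp(-kq)$. The second fails with probability at most $(|\Lambda|M)^2k^3/q^3=O(1/q)$. Both bounds tend to zero, which proves the claim. We fix one such family; it depends only on $\delta$.

**The instance.** The vertices of $G$ are the pairs $(\tau,s)$ with $s\in[k]$. Two vertices are adjacent if their tests conflict.

The auxiliary variables of $P$ are a probability distribution $\pi_u$ on the answers to each question $u$, and numbers $z_{\tau c}\ge0$ for $c\in\bigcup_{\lambda\in\Lambda_\tau}\mathcal C_\lambda$. Write $Z_{\tau\lambda}=\sum_{c\in\mathcal C_\lambda}z_{\tau c}$. For every test $\tau$ and every $\lambda=(\lambda_1,\lambda_2)\in\Lambda_\tau$, we require
$$Z_{\tau\lambda}\le\pi_{u_\tau}(\lambda_1),\qquad Z_{\tau\lambda}\le\pi_{u'_\tau}(\lambda_2),\qquad\sum_{\lambda'\in\Lambda_\tau}Z_{\tau\lambda'}\le1 .$$
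The coordinates of $P$ are $x_{(\tau,s),a}=\sum_{c:\,c_s=a}z_{\tau c}$. Note that $0\in P$.

**The Yes case.** The tests that occur in an independent set $I$ are all consistent with one assignment $\chi$. Let $\pi$ be a deterministic strategy that always wins the repeated game for $\chi$. For each test $\tau$ occurring in $I$, let $\lambda\in\Lambda_\tau$ be the answer pair of this strategy. Choose a word $c\in\mathcal C_\lambda\cap\prod_sS_{(\tau,s)}$, where $S_{(\tau,s)}$ is an arbitrary set of size $\delta q$ if $(\tau,s)\notin I$. Set $z_{\tau c}=1$ for these choices, and set all other $z$ to zero. The resulting $x\in P$ has the required property.

**The No case.** Let $I$ consist of all $(\tau,s)$ with $\tau$ consistent with $\chi^*$. This set is independent, and it contains exactly one test for each outcome of the referee. For any $x\in P$ and any such test, the second property of the codes gives
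$$\frac1k\sum_s\sum_ax_{(\tau,s),a}^2=\sum_{c,c'}z_{\tau c}z_{\tau c'}\frac{|\{s\mid c_s=c'_s\}|}{k}\le\sum_{\lambda\in\Lambda_\tau}Z_{\tau\lambda}^2+\frac2k\le\sum_{\lambda\in\Lambda_\tau}\pi_{u_\tau}(\lambda_1)\pi_{u'_\tau}(\lambda_2)+\frac{\delta^2}2 .$$
Averaged over these tests, the last sum is the winning probability of the randomized strategy $\pi$, which is at most $\delta^2/2$. So the average of $\max_ax_{g,a}^2$ over $g\in I$ is at most $\delta^2$. By the Cauchy–Schwarz inequality, $\sum_{g\in I}\max_ax_{g,a}\le\delta|I|$. ∎
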